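# Largest steps for multiplicative algorithms of entropy maximization: simultaneous and coordinate-wise updating

Claude

*Autonomous unpublished manuscript*

Popkov's multiplicative algorithm maximizes the Boltzmann, Fermi–Dirac or Bose–Einstein entropy under constraints $Tx\le 1$, $T\ge0$, by iterating on the Lagrange multipliers. We ask which constant steps $\gamma$ make it converge from every positive initial point, in every dimension. The answer is given in terms of an explicit bound $e^L$, $L\ge3$, on the overload of the constraints. With simultaneous updates the algorithm converges for $\gamma<2/L$, and the constant 2 cannot be increased. With updates of one multiplier at a time, in any almost cyclic order, it converges for $\gamma\le1/L$, and as $L\to\infty$ the constant 1 cannot be increased. For large $L$, giving up simultaneity therefore halves the step that can be guaranteed.

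## 1. Introduction

Popkov's paper *Multiplicative algorithms for finding nonnegative solution of convex programming problems* (below, the source paper) treats entropy problems by the iteration

$$\lambda_k^{s+1}=\lambda_k^s\bigl(1-\gamma+\gamma F_k(\lambda^s)\bigr),$$

where $F_k$ is the load of the $k$-th constraint. It also considers a coordinate-wise variant. Its convergence theory views multiplicative schemes as Euler approximations, so the admissible step is not explicit and depends on a compact set of initial points. Its experiments, however, show little dependence on the initial point. This raises two questions. What is the largest step that serves the whole positive orthant? Is it the same for both variants?

Related multiplicative methods were studied by Popkov (1988, 1998), Eggermont (1990) and Gasnikova (2009). Steps inversely proportional to a logarithm of the data occur in packing solvers, which truncate the gradient and prescribe the initial point (Allen-Zhu, Orecchia, 2014; Diakonikolas, Fazel, Orecchia, 2018). With one variable and one constraint the Boltzmann iteration is a damped Ricker map, whose global stability is known (Liz, Franco, 2010). Results for the planar Ricker competition map are due to Balreira, Elaydi, Luís (2014) and Baigent et al. (2023). We know of no earlier determination of the largest step for either variant in arbitrary dimension.

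The results below have the following features:

- (i) The step is computed from the data and does not depend on the initial point.
- (ii) Neither regularity of the constraints nor strict complementarity is required.
- (iii) The simultaneous algorithm is treated also for steps at which the dual function is not monotone.
- (iv) The coordinate-wise algorithm is shown to fail at steps for which the simultaneous one always converges. Nothing similar happens for ordinary gradient steps, where the classical bound of 2 over the Lipschitz constant gives descent in both variants.

We borrow two ideas: the separable majorant of De Pierro (1993), and the use of two-point inequalities for smooth convex functions to analyse an iteration (see Taylor, Hendrickx, Glineur, 2017). The new elements are a correction of the dual function that restores monotonicity, and the construction in Section 4.

## 2. Problem statement

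Consider the problem

$$-\sum_{n=1}^m h_n(x_n)\to\max,\qquad Tx\le 1,\quad x\ge0, \tag{1}$$

where $T=(t_{kn})$ is a nonnegative $r\times m$ matrix without zero rows. The three entropies are listed below. For $u\ge0$, $x_n(u)$ denotes the maximizer of $-h_n(x)-ux$.

| Entropy | $h_n(x)$ | $x_n(u)$ | $A_n$ |
|---|---|---|---|
| Boltzmann | $x\ln\frac{x}{ea_n}$ | $a_ne^{-u}$ | $a_n$ |
| Fermi–Dirac | $x\ln\frac{x(1-a_n)}{a_n}+(G-x)\ln(G-x)$ | $\frac{a_nG}{a_n+(1-a_n)e^u}$ | $\frac{a_nG}{1-a_n}$ |
| Bose–Einstein | $x\ln\frac{x}{a_n}-(G+x)\ln(G+x)$ | $\frac{a_nG}{e^u-a_n}$ | $\frac{a_nG}{1-a_n}$ |

Here $a_n>0$ and $G>0$. In the last two rows $a_n<1$, and in the second row $x\le G$. In all cases $x_n(u)\le A_ne^{-u}$. The solution $x^*$ of (1) is unique.

For $\lambda\ge0$ put

$$u_n=\sum_k t_{kn}\lambda_k,\qquad x(\lambda)=(x_n(u_n))_n,\qquad F_k(\lambda)=\sum_n t_{kn}x_n(u_n).$$

Fix $L\ge3$. We denote by $\mathcal P(L)$ the class of problems (1), of all dimensions, such that

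$$\sum_n t_{kn}A_n\le e^L\quad\text{for all }k. \tag{2}$$

For the Boltzmann and Bose–Einstein entropies, the left side of (2) is the load of constraint $k$ at the unconstrained maximum. Every problem (1) belongs to some $\mathcal P(L)$.

Let $0<\gamma\le1$ and $\lambda^0>0$. The *simultaneous algorithm* is

$$\lambda_k^{s+1}=\lambda_k^s\bigl(1+\gamma(F_k(\lambda^s)-1)\bigr),\qquad k=1,\dots,r. \tag{3}$$

The *coordinate-wise algorithm* applies (3) to one index $k(s)$ and keeps the other multipliers fixed. Its order is *almost cyclic* if, for some $B$, every index occurs in any $B$ consecutive steps. The order is *greedy* if $k(s)$ maximizes $|\lambda_k^s(1-F_k(\lambda^s))|$, which is the selection rule of the source paper.

We say that an algorithm *converges* if $x(\lambda^s)\to x^*$, the sequence $\lambda^s$ is bounded, and all its limit points are Lagrange multipliers of (1). If $\operatorname{rank}T=r$, the multiplier is unique and $\lambda^s$ tends to it.

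It is convenient to put

$$\nu=L-1,\qquad \kappa=\frac{\gamma L}{\nu},\qquad z_k(\lambda)=\frac{1+\nu F_k(\lambda)}{L}\in[1/L,\,e^L].$$

The factor in (3) then equals $1+\kappa(z_k-1)$. The scaled dual function

$$\phi(\lambda)=\frac\nu L\Bigl(\sum_k\lambda_k+\sum_n\int_{u_n}^\infty x_n(u)\,du\Bigr)$$

is nonnegative and convex, and $\partial\phi/\partial\lambda_k=1-z_k$.

## 3. Convergence of the simultaneous algorithm

For $h,z,y>0$ let

$$D_h(z,y)=\int_y^z\bigl((z/\xi)^h-1\bigr)\,d\xi\ \ge0 .$$

**LEMMA 3.1** *For a problem in $\mathcal P(L)$, any $\lambda>0$ and any $\tau_1,\dots,\tau_r>0$,*

$$\phi(\tau_1\lambda_1,\dots,\tau_r\lambda_r)-\phi(\lambda)\le\sum_k\lambda_k\int_1^{\tau_k}\bigl(1-z_k(\lambda)v^{-\nu}\bigr)\,dv. \tag{4}$$

**LEMMA 3.2** *Let $0<\kappa<1$ and*

$$\psi(z)=(1-\kappa)(z-1)\frac{8\alpha^2}{3+8\alpha^2},\qquad\text{where }\ \alpha=\frac{\sqrt z-1}{\sqrt z+1}.$$

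*Then for all $z,y>0$*

$$\kappa^{-1}D_{\kappa/2}(z,y)+(z-1)(y-1)+\psi(z)-\bigl(1+\kappa(z-1)\bigr)\psi(y)\ge0. \tag{5}$$

**LEMMA 3.3** *The iterates of both algorithms are positive and bounded. If $\lambda_k^s(1-F_k(\lambda^s))\to0$ for all $k$, then the algorithm converges.*

The proofs of the lemmas are given in the Appendix.

**THEOREM 3.1** *Let $L\ge3$.*

*(a) If $0<\gamma<2/L$, algorithm (3) converges for every problem in $\mathcal P(L)$ and every $\lambda^0>0$. Moreover, with $C$ depending only on $\gamma$ and $L$,*

$$\sum_{s\ge0}\sum_k\lambda_k^s\bigl(1-F_k(\lambda^s)\bigr)^2\le C\Bigl(\sum_k\lambda_k^0+\sum_nA_n\Bigr). \tag{6}$$

*(b) If $2/L<\gamma\le1$, there is a Boltzmann problem in $\mathcal P(L)$ for which (3) converges from only countably many initial points.*

**Proof.** 1. In case (a) we have $\kappa<2/\nu\le1$. Let $\lambda,\lambda'$ be consecutive iterates, and write

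$$z_k=z_k(\lambda),\qquad y_k=z_k(\lambda'),\qquad K_k=1+\kappa(z_k-1).$$

Take $\tau_k=(z_k/y_k)^{1/\nu}$ and $\mu_k=\tau_k\lambda_k$. By convexity,

$$\phi(\lambda')\le\phi(\mu)+\sum_k\lambda_k(1-y_k)(K_k-\tau_k).$$

Integration by parts gives $\int_1^{\tau_k}(z_kv^{-\nu}-y_k)\,dv=D_{1/\nu}(z_k,y_k)$. Bounding $\phi(\mu)$ by (4), we obtain

$$\phi(\lambda')-\phi(\lambda)\le-\sum_k\lambda_k\bigl[D_{1/\nu}(z_k,y_k)+\kappa(z_k-1)(y_k-1)\bigr]. \tag{7}$$

2. Since $1/\nu>\kappa/2$, there is $c_1=c_1(\gamma,L)\in(0,\kappa)$ such that on $[1/L,e^L]^2$

$$D_{1/\nu}(z,y)-D_{\kappa/2}(z,y)=\int_y^z\bigl((z/\xi)^{1/\nu}-(z/\xi)^{\kappa/2}\bigr)d\xi\ge c_1(z-y)^2 .$$

As $D_{\kappa/2}\ge0$, the bracket in (7) is at least

$$(\kappa-c_1)\bigl[\kappa^{-1}D_{\kappa/2}(z_k,y_k)+(z_k-1)(y_k-1)\bigr]+c_1\bigl[(z_k-y_k)^2+(z_k-1)(y_k-1)\bigr].$$

By Lemma 3.2 the first bracket here is at least $K_k\psi(y_k)-\psi(z_k)$. The second is at least $\frac34(z_k-1)^2$. Because $\lambda_kK_k=\lambda_k'$, the function

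$$V(\lambda)=\phi(\lambda)+(\kappa-c_1)\sum_k\lambda_k\psi(z_k(\lambda))$$

satisfies

$$V(\lambda')\le V(\lambda)-\tfrac34c_1\sum_k\lambda_k(z_k-1)^2 .$$

We have $-(1-\kappa)\le\psi(z_k)\le e^L$ and $\kappa(1-\kappa)<\nu/L$. Hence

$$0\le V(\lambda)\le(1+e^L)\sum_k\lambda_k+\sum_nA_n .$$

Summation over $s$ gives (6). The iterates are bounded, so $\lambda_k^s(1-F_k(\lambda^s))\to0$, and Lemma 3.3 proves (a).

3. For (b), take $r=m=1$, $t_{11}=1$, $a_1=e^L$. The iteration is $\lambda\mapsto\lambda(1-\gamma+\gamma e^{L-\lambda})$. Its derivative at the solution $\lambda^*=L$ is $1-\gamma L<-1$, so an orbit tends to $L$ only if it hits $L$ exactly. Every iterate of the map is a nonconstant analytic function, so only countably many orbits do so. ∎

## 4. The coordinate-wise algorithm

The correction term in $V$ relies on every multiplier responding at once to each change of its load. Without this, half of the step is still safe.

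**THEOREM 4.1** *Let $L\ge3$ and $0<\gamma\le1/L$. For every problem in $\mathcal P(L)$ and every $\lambda^0>0$, the coordinate-wise algorithm converges in any almost cyclic order and in the greedy order.*

**Proof.** Now $\kappa\nu\le1$. Let $k=k(s)$, $z=z_k(\lambda^s)$ and $w=\kappa(z-1)$. Bernoulli's inequality $(1+w)^{\nu-1}\ge1+(\nu-1)w>0$ gives

$$\int_1^{1+w}v^{-\nu}dv\ge\frac{w}{1+(\nu-1)w}.$$

Apply (4) with $\tau_k=1+w$ and all other factors equal to 1:

$$\phi(\lambda^{s+1})-\phi(\lambda^s)\le-\lambda_k^s\,\frac{\kappa(1-(\nu-1)\kappa)(z-1)^2}{1+(\nu-1)w}\le-\kappa^2e^{-L}\lambda_k^s(z-1)^2 .$$

Thus the residual $\lambda_k^s(1-F_k(\lambda^s))$ of the updated index tends to zero, and so does $\lambda^{s+1}-\lambda^s$. In the greedy order the other residuals are no larger. In an almost cyclic order they tend to zero by uniform continuity. It remains to apply Lemma 3.3. ∎

**THEOREM 4.2** *For each $c\in(1,2)$ there are $r$ and $L_0$ with the following property. For every $L\ge L_0$ there exist a Boltzmann problem in $\mathcal P(L)$ with a nonsingular $r\times r$ matrix, a point $\lambda^0>0$ and an almost cyclic order such that the coordinate-wise algorithm with $\gamma=c/L$ satisfies $\max_kF_k(\lambda^s)\ge2$ for infinitely many $s$. In particular, it does not converge.*

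The construction uses two groups of multipliers. Lowering one group overloads the constraints of the other, one after another. Each overloaded multiplier is updated once, late, and overshoots. For $c>1$ the overshoots add up to more than was spent, so the groups can exchange roles forever.

**Proof.** 1. *The problem.* Since $c>1$, we can fix $\delta,\eta>0$ with

$$\delta/c<\eta<1-e^{-\delta}. \tag{8}$$

For a large integer $M$ put

$$N=M^2,\qquad Z=e^{M\delta},\qquad \varepsilon=\eta/Z,\qquad L_0=Z^2 .$$

Below, $o(1)$ refers to $M\to\infty$ and is uniform in $L\ge L_0$ and in the step number. Note that $\varepsilon N^2=o(1)$.

Let $r=m=2N$, and divide the indices into two groups of size $N$. Set $t_{kk}=1$. Set $t_{kn}=\varepsilon$ if $k$ and $n$ lie in different groups, and $t_{kn}=0$ in the remaining cases. The matrix is nonsingular because $\varepsilon N<1$. With $a_n=e^L/(1+\varepsilon N)$, the problem belongs to $\mathcal P(L)$.

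Write $\lambda_k=R+\theta_k$, where $R=\ln a_n/(1+\varepsilon N)$. Denoting by $\sum'$ the sum over the group that does not contain $k$, we have

$$x_k=\exp\Bigl(-\theta_k-\varepsilon{\sum}'\theta_n\Bigr),\qquad F_k=x_k+\varepsilon{\sum}'x_n. \tag{9}$$

If $|\theta_k|\le3Z$, then $\lambda_k>0$ and an update of index $k$ adds $(c+o(1))(F_k-1)$ to $\theta_k$.

2. *One round.* Call the groups $I$ and $J$, and number the elements of $J$ by $1,\dots,N$. Put

$$f=\varepsilon\sum_{i\in I}\theta_i,\qquad f_j=1+(N+M-j)\delta\quad(1\le j\le N+M).$$

A state is *ready* if all $\theta_k\in[0,3Z]$ and $f\ge f_1$. From a ready state, perform the following for $j=1,\dots,N+M$:

- (A) while $f>f_j$, update an index $i\in I$ with the largest $\theta_i$;
- (B) if $j\le N$, update $j\in J$ until $|F_j-1|<1/M$;
- (C) if $j>M$, update $j-M\in J$ once.

We prove three assertions by induction on the operations:

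- Operation (A) keeps $\theta_i\in[0,3Z]$ for $i\in I$, and ends with $f_j-2\varepsilon<f\le f_j$.
- Operation (B) ends with $\theta_j=-f_j+o(1)$.
- Operation (C) ends with $\theta_{j-M}=(c+o(1))Z$.

Between operations these assertions give $\theta_l\ge-f_1-1$ for all $l\in J$. Then $\varepsilon\sum_J\theta_l\ge-o(1)$, and (9) yields

$$x_i\le(1+o(1))e^{-\theta_i}\quad(i\in I),\qquad \varepsilon\sum_{i\in I}x_i=o(1). \tag{10}$$

Consider an update in (A). An index $l\in J$ that has passed (B) but not (C) satisfies $1\le j-l\le M$. Since $f>f_j$, it has $x_l\le(1+o(1))e^{(j-l)\delta}$. Every other $l\in J$ has $\theta_l\ge0$ and $x_l\le1$. The chosen index has $\theta_i\ge f/(\varepsilon N)\ge1/(\varepsilon N)$, so $x_i=o(1)$ by (10). Therefore

$$F_i\le o(1)+\varepsilon N+(1+o(1))\frac{\varepsilon Z}{1-e^{-\delta}}=\frac{\eta}{1-e^{-\delta}}+o(1).$$

By (8), the update lowers $\theta_i$ by an amount between a positive constant and 2. This proves the assertion on (A).

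Operation (B) is algorithm (3) for a Boltzmann problem with the single constraint $j$ and weights $a_n\exp(-\sum_{k\ne j}t_{kn}\lambda_k)\le a_n$. This problem lies in $\mathcal P(L)$. Its constraint is violated at $\lambda_j=0$, because $x_j=e^{R-f}>1$ there. Since $c<2$, Theorem 3.1 gives $F_j\to1$, so (B) terminates. At termination $x_j<2$, hence $\theta_j\ge-f_1-1$ and (10) is valid. It follows that $x_j=1+o(1)$, that is, $\theta_j=-f_j+o(1)$.

Just before (C), we have $x_{j-M}=\exp(f_{j-M}-f_j+o(1))$. By (10),

$$F_{j-M}=(1+o(1))Z. \tag{11}$$

The update therefore gives $\theta_{j-M}=(c+o(1))Z$, which completes the induction. The errors do not accumulate: each estimate comes from the stopping conditions of (A) and (B) and from the fixed bounds $\theta_i\ge0$, $\theta_l\ge-f_1-1$.

3. *Repetition.* At the end of the round all $\theta_k\in[0,3Z]$, and by (8)

$$\varepsilon\sum_{l\in J}\theta_l=(c\eta+o(1))N>(\delta+o(1))N=f_1 .$$

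The state is thus ready with $I$ and $J$ exchanged. Fix $M$ large enough for all these estimates. Start from the ready state with $\theta_i=cZ$ on $I$ and $\theta_l=0$ on $J$, and repeat the rounds forever. By (11), a load of at least 2 occurs in every round.

It remains to check that the order is almost cyclic. A round contains $O(NZ)$ updates of type (A). Each operation (B) starts in the compact set $\{\max_k|\theta_k|\le3Z,\ f\le f_1\}$. From every point of this set the iteration reaches the open set $\{|F_j-1|<1/M\}$ in finite time. By continuity and compactness, that time is uniformly bounded. So the rounds have bounded length, and (C) updates every index in every second round. ∎

The results can be summarized as follows.

- (a) For $L\ge3$, the upper end of the interval of steps that are safe on all of $\mathcal P(L)$ and for all positive initial points is exactly $2/L$ for the simultaneous algorithm.
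- (b) For the coordinate-wise algorithm with an arbitrary almost cyclic order, it is $(1+o(1))/L$ as $L\to\infty$.
- (c) We have not settled the endpoint $\gamma=2/L$ or the exact bounds for $L<3$. The order in Theorem 4.2 is specially constructed; for the greedy and the strictly cyclic orders we know only that the bound lies between $1/L$ and $2/L$.

## Appendix

### 1. Proof of Lemma 3.1

All three entropies satisfy

$$-u\,x_n'(u)\le x_n(u)\ln\bigl(A_n/x_n(u)\bigr).$$

In the first two cases this follows from $-x_n'\le x_n$ and $u\le\ln(A_n/x_n)$. In the third, $x_n(u)=G\sum_{j\ge1}a_n^je^{-ju}$ is log-convex and $A_n=x_n(0)$, so it is the tangent inequality for $\ln x_n$.

The log-sum inequality, condition (2) and the bound $F\ln F\ge F-1$ now give

$$-\sum_nt_{kn}u_nx_n'(u_n)\le F_k(L-\ln F_k)\le1+\nu F_k=Lz_k .$$

Hence $v\frac{d}{dv}z_k(v\lambda)\ge-\nu z_k(v\lambda)$. In other words, $v^\nu z_k(v\lambda)$ is nondecreasing in $v>0$.

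Let $X_n(u)=\int_u^\infty x_n$, which is convex. For a nonzero column $n$, the number $\sum_kt_{kn}\tau_k\lambda_k$ is the mean of the numbers $\tau_ku_n$ with weights $t_{kn}\lambda_k/u_n$. By Jensen's inequality,

$$X_n\Bigl(\sum_kt_{kn}\tau_k\lambda_k\Bigr)-X_n(u_n)\le-\sum_kt_{kn}\lambda_k\int_1^{\tau_k}x_n(vu_n)\,dv .$$

Summing over $n$, we see that the left side of (4) is at most $\sum_k\lambda_k\int_1^{\tau_k}(1-z_k(v\lambda))\,dv$. The monotonicity of $v^\nu z_k(v\lambda)$ yields (4), both for $\tau_k\ge1$ and for $\tau_k<1$. ∎

### 2. Proof of Lemma 3.2

*Reduction to a rational inequality.* Put $p=\sqrt z$, $q=\sqrt y$ and $t=q/p$. Then

$$\kappa^{-1}D_{\kappa/2}(z,y)=p^2E(t),\qquad E(t)=\frac1{2-\kappa}-\frac{2t^{2-\kappa}}{\kappa(2-\kappa)}+\frac{t^2}\kappa .$$

The function

$$\Xi(t)=t^{-1}\bigl[(2-\kappa+(1+\kappa)t)E(t)-(1-t)^2(1+2t)\bigr]$$

vanishes at $t=1$ together with its derivative. By the inequality of means,

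$$\Xi''(t)=\frac{2(1-\kappa)}\kappa\bigl(\kappa t^{-1-\kappa}-(1+\kappa)t^{-\kappa}+1\bigr)\ge0 .$$

So $\Xi\ge0$, that is,

$$\kappa^{-1}D_{\kappa/2}(z,y)\ge(p-q)^2-\frac{(1-\kappa)(p-q)^3}{(2-\kappa)p+(1+\kappa)q}. \tag{12}$$

Write $p=\frac{1+\alpha}{1-\alpha}$ and $q=\frac{1-\beta}{1+\beta}$ with $|\alpha|,|\beta|<1$, and put

$$\sigma=\alpha+\beta,\quad d=\alpha-\beta,\quad \rho=\alpha\beta,\quad Q=1+\rho,\quad W=3Q+(1-2\kappa)\sigma,\quad \chi(t)=\frac{8t^3}{3+8t^2}.$$

Since $|\sigma|<Q$, we have $2Q\le W\le4Q$. Insert (12) into (5), use the identity $(p-q)^2+(z-1)(y-1)=(pq-1)^2$, and multiply by $(1-\alpha)^2(1+\beta)^2/(4(1-\kappa))$. We find that (5) follows from

$$\Gamma:=\frac{d^2}{1-\kappa}-\frac{2\sigma^3}W+\chi(\alpha)(1+\beta)^2+\chi(\beta)\bigl[(1-\alpha)^2+4\kappa\alpha\bigr]\ge0. \tag{13}$$

*The case $\rho\le0$.* Here $(z-1)(y-1)\ge0$.

If $\sigma>0$, then $z>y$, and we check (5) directly. Its left side equals

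$$\kappa^{-1}D_{\kappa/2}(z,y)+[\psi(z)-\psi(y)]+(z-1)(y-1-\kappa\psi(y)).$$

All three terms are nonnegative, because $\psi$ is increasing and $|\psi(y)|\le|y-1|$.

If $\sigma\le0$, the second term of (13) is nonnegative. At most one of the last two terms is negative. Since $|\chi(t)|\le t^2$, its modulus is at most $\alpha^2(1+|\beta|)^2$ or $\beta^2(1+|\alpha|)^2$. Both numbers are at most $(|\alpha|+|\beta|)^2=d^2$, so (13) holds.

*The case $\rho>0$.* Put $b=8/3$, $P=1+b\rho$ and

$$\Delta=(1+b\alpha^2)(1+b\beta^2)=P^2+bd^2=(1-b\rho)^2+b\sigma^2 .$$

The last two terms of (13) add up to

$$\frac b\Delta\bigl[(\sigma+2\kappa\rho)d^2+2(1-\kappa)\rho\sigma d+\rho P(\sigma Q+4\kappa\rho)\bigr].$$

Using $\sigma^2=d^2+4\rho$, we obtain

$$\Delta\Gamma=\mathcal A\,d^2+2b(1-\kappa)\rho\sigma\,d+\frac{b\rho P}W\,\mathcal C,$$

where

$$\mathcal A=\frac\Delta{1-\kappa}+b\sigma-\frac{2\sigma(\Delta+4b\rho)}W+\kappa\rho\Bigl(2b-\frac{8PQ}W\Bigr),$$

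$$\mathcal C=(1+\kappa)\sigma^2Q-\rho\sigma\bigl[2-3\rho-4\kappa(1-2\kappa)\bigr].$$

It is therefore enough to prove that

$$\mathcal C>0\qquad\text{and}\qquad\mathcal A\ge\mathcal B:=\frac{b(1-\kappa)^2\rho\sigma^2W}{P\,\mathcal C}. \tag{14}$$

Since $W\ge2Q$, the last term of $\mathcal A$ is at least $-\frac{32}3\kappa\rho^2$. Also $|\sigma|\ge2\sqrt\rho$, so $|\sigma|Q\ge4\rho$. Together with $|1-2\kappa|\le1$, this gives

$$\mathcal C\ge\sigma^2Q-\rho\sigma(2-3\rho). \tag{15}$$

*Subcase $\sigma>0$.* We have $\sqrt\rho\,(2-3\rho)\le\frac23$ and $\sqrt\rho\le\sigma/2$. So (15) gives $\mathcal C\ge\frac23\sigma^2Q$. As $W\le4Q$ and $P\ge3\sqrt\rho$,

$$\mathcal B\le2b(1-\kappa)^2\sqrt\rho\le(1-\kappa)b\sigma .$$

Next, $\sigma/W\le1/(4-2\kappa)$ and $4b\rho\le P^2\le\Delta$. Hence

$$\mathcal A\ge\Bigl(\frac1{1-\kappa}-\frac2{2-\kappa}\Bigr)\Delta+b\sigma-\tfrac{32}3\kappa\rho^2\ \ge\ b\sigma+\kappa\bigl(\tfrac12\Delta-\tfrac{32}3\rho^2\bigr)\ \ge\ b\sigma-2b\kappa\rho .$$

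Since $2\rho\le\sigma$, this is at least $(1-\kappa)b\sigma$, and (14) holds.

*Subcase $\sigma=-\tau<0$.* By (15) and $\rho\le\tau/2$,

$$\mathcal C\ge\tau^2Q-\tau\rho^2\ge\tau^2(1+\rho/2).$$

Put $\zeta=1-b\rho-\tau$ and $\zeta^+=\max(\zeta,0)$. From $3Q-\tau\ge2\tau$ we get

$$(1-\kappa)W\le3Q-\tau=2+\zeta+\tfrac{17}3\rho\le(2+\zeta^+)\,P\,(1+\rho/2). \tag{16}$$

As $b\rho\le\frac23\tau^2$, it follows that

$$\mathcal B\le(1-\kappa)\tfrac23\tau^2(2+\zeta^+).$$

By (16), $1/W\ge(1-\kappa)/(3Q)$. Also $1/(1-\kappa)\ge1+\kappa$. Therefore $\mathcal A\ge(1-\kappa)\mathcal A_0+\kappa\mathcal A_1$, where

$$\mathcal A_0=\Delta-b\tau+\frac{2\tau(\Delta+4b\rho)}{3Q},\qquad \mathcal A_1=2\Delta-b\tau-\tfrac{32}3\rho^2 .$$

The bound $\Delta\ge1+\frac43\tau^2+\frac{64}9\rho^2$ shows that $\mathcal A_1\ge2+b\tau^2-b\tau>0$. Further,

$$\Delta+4b\rho\ge1+16\rho+\tfrac{64}9\rho^2\ge Q(1+8\rho),$$

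whence

$$\mathcal A_0\ge(1-b\rho)^2+b\tau^2-2\tau(1-b\rho)=\zeta^2+\tfrac53\tau^2 .$$

If $\zeta>0$, then $\tau<1$ and $\frac23\tau^2\zeta\le\zeta^2+\frac19\tau^2$. So for either sign of $\zeta$ we have $\mathcal A_0\ge\frac23\tau^2(2+\zeta^+)$, and (14) holds. ∎

### 3. Proof of Lemma 3.3

Positivity is preserved because $\gamma\le1$ and $F_k>0$. We also have

$$\lambda_kF_k(\lambda)\le\sum_nu_nx_n(u_n)\le\sum_nA_n .$$

An update replaces $\lambda_k$ by a convex combination of $\lambda_k$ and $\lambda_kF_k$. Hence $\lambda_k^s\le\max(\lambda_k^0,\sum_nA_n)$.

Suppose that all residuals tend to zero. Then $\lambda^{s+1}-\lambda^s\to0$, so the set $\Omega$ of limit points is compact and connected. At a point of $\Omega$ with support $S$, we have $\partial\phi/\partial\lambda_k=0$ for $k\in S$. This point therefore minimizes $\phi$ on the face of the orthant defined by $S$.

The function $\phi$ is the sum of a linear function and a strictly convex function of $u=T^{\top}\lambda$. So all minimizers on one face have the same $u$. Thus $u$ takes finitely many values on $\Omega$, and by connectedness it is constant there. Consequently $x(\lambda^s)\to\bar x$ and $F_k(\lambda^s)\to\bar F_k$ for some $\bar x$ and $\bar F_k$.

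If $\bar F_k>1$, then $\lambda_k^s$ is positive and eventually nondecreasing, and its residual cannot tend to zero. Hence $\bar F_k\le1$ for all $k$. So $\bar x$ is feasible, and it satisfies the optimality conditions of (1) together with every point of $\Omega$. Therefore $\bar x=x^*$, and all points of $\Omega$ are Lagrange multipliers. ∎
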